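\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exem}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fe}{f_\varepsilon}
\newcommand{\He}{\mathrm{He}}

\begin{document}
\title[Optimal rates with a mismeasured covariate]{Optimal rates in a hazard model with covariate measurement error and a relative risk of limited smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a failure time, followed over a bounded period, whose hazard given a covariate $Z$ is $1+\beta f(Z)$, with $f$ known and bounded. The covariate has an unknown bounded density and is observed only through $U=Z+\varepsilon$. The Fourier transform of the known error density decreases like $|u|^{-\alpha}\exp(-\delta|u|^\rho)$, and that of $f$, after weighting, at least like $|u|^{-a}$, $a>1/2$. Martin-Magniette and Taupin estimated $\beta$ by deconvolution and tabulated upper bounds for the quadratic risk. Under mild regularity conditions on the error density, we study the minimax risk for the least favourable $f$.

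When $\rho\le1$ the deconvolution rates are optimal, except at the boundary $\rho=0$, $a=\alpha+1/2$, where the minimax risk is of order $(\log n)/n$ and not $1/n$. When $\rho>1$, as for Gaussian errors, they are optimal if the censoring may depend on $Z$. They are not optimal if the censoring is independent of $Z$, $a>2$, and the relative risk has a derivative bounded away from zero on an interval charged by $Z$. The minimax risk is then of order $(\log\log n/\log n)^{2a-1}$, instead of $(\log n)^{-(2a-1)/\rho}$. The estimator attaining this rate uses the failure time as a second measurement of the covariate. It also applies to nonlinear families of bounded relative risks, with a baseline hazard known up to a constant factor.
\end{abstract}
\maketitle

\noindent\textit{Keywords:} measurement error, censoring, deconvolution, minimax lower bound, Rudin--Shapiro polynomials.

\noindent\textit{MSC Classifications: Primary 62N02, 62C20; Secondary 62G20, 42A05.}

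\section{Introduction}

Let $T$ be a failure time whose hazard function, given a real covariate $Z$, is
\begin{equation}\label{model}
\eta_\gamma(t)f_\beta(Z),
\end{equation}
where the baseline $\eta_\gamma$ and the relative risk $f_\beta$ are known up to finite dimensional parameters. For each of $n$ independent individuals we observe
\begin{equation}\label{obs}
X=\min(T,T^c),\qquad D=\ind_{T\le T^c},\qquad U=Z+\varepsilon .
\end{equation}
Here $T^c$ is a censoring time and $\varepsilon$ is an error with known density $\fe$. The density $g$ of $Z$ is unknown and need not be smooth. We ask how accurately $\beta$ can be estimated when the relative risk is less smooth than $\fe$.

\subsection{Previous results and ideas}

Most of the literature, starting with Prentice (1982), concerns the Cox model, where scores and likelihoods can be corrected for the error. See Nakamura (1992), Kong and Gu (1999) and Augustin (2004). For a relative risk with a changepoint, several corrections are compared by Agami \textit{et al.} (2018).

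General relative risks were treated by Martin-Magniette and Taupin (2006), cited below as [MT]. They minimize a deconvolved least squares criterion with a weight $W$. Suppose that the Fourier transform of $\fe$ is of order $|u|^{-\alpha}\exp(-\delta|u|^\rho)$, and that those of $Wf_\beta$, $Wf_\beta^2$ and their derivatives in $\beta$ are of order $|u|^{-a}\exp(-d|u|^r)$. For $r=d=0$, their Theorem 3.1 and Table 1 give the following orders for the quadratic risk:
\begin{equation}\label{old}
\begin{cases}
n^{-1}&\text{if }\rho=0,\ a\ge\alpha+1/2,\\
n^{-(2a-1)/(2\alpha)}&\text{if }\rho=0,\ a<\alpha+1/2,\\
(\log n)^{-(2a-1)/\rho}&\text{if }\rho>0.
\end{cases}
\end{equation}
Butucea and Taupin (2008) obtain the same table in regression with errors in variables. Both papers show that a good choice of $W$ gives much faster rates when the singularities are isolated. Neither contains a lower bound, and we know of no later work that decides whether \eqref{old} can be improved in general.

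Lower bounds are known in neighbouring problems. Fan (1991) obtained them for density deconvolution. Chen \textit{et al.} (2025) show that, with Gaussian errors, the coefficient of the best linear predictor of a response by a non-analytic function of the latent variable cannot be estimated at a polynomial rate. They use the moment matching method of Lepski \textit{et al.} (1999) and Cai and Low (2011). In their problem the conditional law of the response is unrestricted. In \eqref{model} it is fully specified, and the failure times carry information on every power of $f_\beta(Z)$. A lower bound must hide a change of $\beta$ from all these powers at once. Conversely, an estimator may profit from them.

We borrow several ideas. Our bound on the Hellinger distance follows Fan (1991), who perturbs a heavy-tailed density at high frequencies. Our estimator inverts a mixture by polynomials. This is done for Poisson mixtures by Hengartner (1997) and Roueff and Ryd\'en (2005), where the resolution $\log n/\log\log n$ already appears, and for exponential mixtures by Rebafka and Roueff (2015). The same resolution is available in Gaussian deconvolution when the latent variable has compact support (Meister, 2007). We make no assumption on the support or the tails of $Z$.

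\subsection{Our results}

We study the relative risk $1+\beta f$, with $\beta\in[1/2,2]$ and a known baseline. The function $f$ is known and bounded, and we take the worst case over a ball of the smoothness class of [MT]. The precise assumptions are in Section 2. For $r=0$, Theorem \ref{th1} gives three conclusions.

\begin{enumerate}
\item If $\rho\le1$, the rates \eqref{old} are the minimax rates, with one exception. At $\rho=0$, $a=\alpha+1/2$ the minimax risk is of order $(\log n)/n$, so that the entry $n^{-1}$ cannot hold uniformly in $\beta$ and $g$.
\item If $\rho>1$ and the censoring is independent of $Z$, as assumed in [MT], the rate \eqref{old} can be improved. For $a>2$ and $f'$ bounded below on a given interval, the minimax risk is of order $(\log\log n/\log n)^{2a-1}$, whatever the value of $\rho>1$. For Gaussian errors this is the square of \eqref{old}, up to a power of $\log\log n$.
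\item If the censoring may depend on $Z$, the improvement disappears, and \eqref{old} is the minimax rate for every $\rho>0$.
\end{enumerate}

For $0<r\le1$, Theorem \ref{th2} shows that the rates of [MT] in the cases $r<\rho$ and $r=\rho$, $d<\delta$ are optimal up to a power of $\log n$, provided that $\rho\le1$ or that the censoring may depend on $Z$. Theorem \ref{th3} shows that, if $a>1$ or $r>0$, these lower bounds hold along a subsequence for a single function $f$, up to an arbitrarily slowly decreasing factor.

The transition at $\rho=1$ has a simple explanation. An oscillation of $g$ at frequency $K$ reaches the law of $U$ damped by $\exp(-\delta K^\rho)$. Through a non-constant relative risk it also reaches the law of $X$, damped by about $\exp(-cK\log K)$. The second route is the better one exactly when $\rho>1$.

Section 2 contains the assumptions, Section 3 the minimax rates and Section 4 the two estimators that attain them. Examples follow in Section 5, and Section 6 states what is left open. All proofs are in Section 7, apart from two approximation lemmas placed in the Appendix.

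\section{Model, assumptions and notations}

\textbf{Notations.} We write $w^*(u)=\int e^{iuz}w(z)\,dz$, $\star$ for convolution, $\|\cdot\|_q$ for the $\mathbb L_q$ norm, $H^k$ for the $\mathbb L_2$ Sobolev space and $x_+=\max(x,0)$. The letters $c,C$ denote positive constants that do not depend on $n$, and $x_n\asymp y_n$ means $cy_n\le x_n\le Cy_n$ for large $n$. We fix the intervals
\[
I=[5/4,7/4]\ \subset\ J_0=[9/8,15/8]\ \subset\ J=[1,2].
\]

\textbf{Model assumptions.} A known, positive and continuous baseline is removed by a change of time. We therefore take it equal to $1$ on the period of study $[0,\tau]$.
\begin{itemize}
\item[$(\mathbf A_1)$] We have $T^c\le\tau$, the times $T$ and $T^c$ are independent given $Z$, and $\varepsilon$ is independent of $(Z,T,T^c)$.
\end{itemize}
The law of the censoring is unknown. Given a constant $L$, we consider two schemes, the first being contained in the second.
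\begin{itemize}
\item[(ind)] $T^c$ is independent of $Z$ and $\PP(T^c=\tau)\ge1/L$.
\item[(dep)] $\PP(T^c=\tau\mid Z)\ge1/L$ almost surely.
\end{itemize}
Let $\mathcal G$ be the set of densities such that $g\le L$ and $\int_Ig\ge1/L$.

\textbf{Assumptions on the errors.} Put $\omega(u)=(1+|u|)^{-\alpha}\exp(-\delta|u|^\rho)$. Either $\rho=\delta=0$ and $\alpha>1/2$, or $\rho>0$, $\delta>0$ and $\alpha\ge0$.
\begin{itemize}
\item[$(\mathbf A_2)$] $c\,\omega(u)\le|\fe^*(u)|\le C\omega(u)$ for all $u$.
\item[$(\mathbf A_3)$] $\fe$ is bounded away from zero on some interval, and $\fe^*$ is Lipschitz with $|(\fe^*)'(u)|\le C(1+|u|)^{(\rho-1)_+}\omega(u)$ almost everywhere.
\end{itemize}
Assumption $(\mathbf A_3)$ is used only for the lower bounds. Its second part is of the kind used by Fan (1991). Laplace, Cauchy and Gaussian errors satisfy both assumptions. We define $\kappa_n>0$ by $\omega(\kappa_n)=n^{-1/2}$. Thus $\kappa_n\asymp n^{1/(2\alpha)}$ if $\rho=0$, and $\kappa_n\asymp(\log n)^{1/\rho}$ if $\rho>0$.

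\textbf{Smoothness assumptions.} Put
\[
m(u)=(1+|u|)^a\exp(d|u|^r),\qquad \|w\|_m=\sup_u m(u)|w^*(u)|.
\]
Either $r=d=0$ and $a>1/2$, or $0<r\le1$, $d>0$ and $a\ge0$. In both cases $m(u+v)\le m(u)m(v)$. Fix a Schwartz function $W\ge0$, positive on $J$, with $W^*$ supported in $[-1,1]$. Let $\mathcal F$ be the set of measurable functions $f\ge0$ such that $f(0)=0$ and
\begin{equation}\label{class}
\sup f\le2,\qquad \inf_Jf\ge1/8,\qquad \|Wf\|_m+\|Wf^2\|_m\le L .
\end{equation}
When $r=0$ and $a>2$, the last condition gives $f$ a version that is $C^1$ on $J$. We then take this version and also require
\begin{equation}\label{mono}
\inf_Jf'\ge1/4 .
\end{equation}
The last condition in \eqref{class} is the upper Fourier bound of [MT]. They also state a lower Fourier bound, which we omit because their risk bound does not use it. Throughout, $L$ is larger than a constant depending only on $a,d,r,W$ and $\tau$.

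\textbf{Minimax risks.} For the hazard $1+\beta f(Z)$ and a scheme $\bullet\in\{\mathrm{ind},\mathrm{dep}\}$, set
\[
\mathcal R_n^\bullet(f)=\inf_{\widehat\beta}\ \sup\ \E(\widehat\beta-\beta)^2,\qquad
\mathcal R_n^\bullet=\sup_{f\in\mathcal F}\mathcal R_n^\bullet(f).
\]
The inner supremum is over $\beta\in[1/2,2]$, $g\in\mathcal G$ and the censoring laws of the scheme. The infimum is over all estimators, which may depend on $f$ and $\fe$. The lower bounds therefore apply to the estimator of [MT] with any weight. They remain valid in any larger model, for instance with an unknown baseline.

\section{Minimax rates of convergence}

\subsection{Relative risks of finite smoothness}

\begin{theo}\label{th1}
Let $(\mathbf A_1)$--$(\mathbf A_3)$ hold, with $r=0$ and $a>1/2$. Then $\mathcal R_n^\bullet\asymp v_n$, where $v_n$ is given in Table \ref{tab}. In the case $\rho>1$ of scheme {\rm(ind)}, the upper bound is asserted for $a>2$ only, and the lower bound for all $a>1/2$.
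\end{theo}

\begin{table}[ht]
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l||c|c|}\hline
& scheme (ind) & scheme (dep)\\\hline\hline
$\rho=0,\ a>\alpha+1/2$ & \multicolumn{2}{c|}{$n^{-1}$}\\\hline
$\rho=0,\ a=\alpha+1/2$ & \multicolumn{2}{c|}{$n^{-1}\log n$}\\\hline
$\rho=0,\ a<\alpha+1/2$ & \multicolumn{2}{c|}{$n^{-(2a-1)/(2\alpha)}$}\\\hline
$0<\rho\le1$ & \multicolumn{2}{c|}{$(\log n)^{-(2a-1)/\rho}$}\\\hline
$\rho>1$ & $(\log\log n/\log n)^{2a-1}\quad(a>2)$ & $(\log n)^{-(2a-1)/\rho}$\\\hline
\end{tabular}
\medskip
\caption{Order $v_n$ of the minimax quadratic risk when $r=0$.}\label{tab}
\end{table}

\subsection{Infinitely differentiable relative risks}

\begin{theo}\label{th2}
Let $(\mathbf A_1)$--$(\mathbf A_3)$ hold, with $0<r\le1$. Suppose that $r<\rho$, or that $r=\rho$ and $d<\delta$.

\textbf{1)} Put $v_n=m(\kappa_n)^{-2}$. In scheme {\rm(dep)}, and in scheme {\rm(ind)} if $\rho\le1$, we have for large $n$
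\[
c\,v_n\le\mathcal R_n^\bullet\le C(\log n)^{(1-r)/\rho}\,v_n .
\]

\textbf{2)} If $\rho>1$, then $\mathcal R_n^{\rm ind}\ge\exp\{-C(\log n/\log\log n)^r\}$ for large $n$.
\end{theo}

The upper bound in 1) is the corresponding entry in the table of [MT], since
\[
v_n\asymp
\begin{cases}
(\log n)^{-2a/\rho}\exp\{-2d(\log n/(2\delta))^{r/\rho}\}&\text{if }r<\rho,\\
(\log n)^{(2\alpha d/\delta-2a)/\rho}\,n^{-d/\delta}&\text{if }r=\rho .
\end{cases}
\]
The constants in these exponents are therefore sharp, and for $r=1$ so is the whole rate.

\subsection{Consequence: lower bounds for a single relative risk}

The least favourable $f$ in these theorems depends on $n$. This dependence can be removed at an arbitrarily small cost.

\begin{theo}\label{th3}
Let $v_n$ be as in Theorem \ref{th1} with $a>1$, or as in part 1) of Theorem \ref{th2}, under the corresponding assumptions. For every positive sequence $e_n\to0$ there exists $f\in\mathcal F$ such that
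\[
\limsup_{n\to\infty}\frac{\mathcal R_n^\bullet(f)}{e_nv_n}=\infty .
\]
\end{theo}

In particular, when $\rho=0$ and $a=\alpha+1/2$, there is a fixed $f\in\mathcal F$ for which $n\mathcal R_n^{\rm ind}(f)$ is unbounded.

\section{Construction and study of the estimators}

For an integrable function $w$ and $K>0$, put
\[
\Pi_Kw(z)=\frac1{2\pi}\int_{-K}^Kw^*(u)e^{-iuz}du,\qquad
\mathcal D_Kw(z)=\frac1{2\pi}\int_{-K}^K\frac{w^*(u)}{\fe^*(-u)}e^{-iuz}du .
\]
Under $(\mathbf A_1)$,
\begin{equation}\label{deconv}
\E[\mathcal D_Kw(U)\mid Z,T,T^c]=\Pi_Kw(Z).
\end{equation}

\subsection{The deconvolution estimator}

We first record a simplified form of the estimator of [MT]. The bound below is essentially theirs. We prove it because we need it uniformly over $\mathcal F$ and in scheme (dep). Let
\[
\widehat A=\frac1n\sum_{i=1}^n(D_i-X_i)\,\mathcal D_{\kappa_n}W(U_i),\qquad
\widehat B=\frac1n\sum_{i=1}^nX_i\,\mathcal D_{\kappa_n}(Wf)(U_i),
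\]
and let $\widehat\beta_1$ minimize $|\widehat A-\beta\widehat B|$ over $[1/2,2]$.

\begin{prop}\label{p1}
Under $(\mathbf A_1)$ and $(\mathbf A_2)$, for large $n$, uniformly over $f\in\mathcal F$, $\beta\in[1/2,2]$, $g\in\mathcal G$ and scheme {\rm(dep)},
\[
\E(\widehat\beta_1-\beta)^2\le C\int_{\kappa_n}^\infty\frac{du}{m(u)^2}+\frac Cn\int_0^{\kappa_n}\frac{du}{m(u)^2\omega(u)^2}.
\]
\end{prop}

\subsection{Construction of the second estimator}

Let the hazard now be $f_{\theta^0}(Z)$, where $\theta^0$ belongs to a bounded subset $\Theta$ of a Euclidean space. An unknown constant factor in the baseline is counted as a coordinate of $\theta$. Let $r=0$ and $a>2$, and assume that for all $\theta,\theta'\in\Theta$:
\begin{itemize}
\item[$(\mathbf C_1)$] $0\le f_\theta\le L$ on $\R$, and $f_\theta$ coincides on $J$ with a continuous integrable function $\tilde f_\theta$ such that $\|\tilde f_\theta\|_m\le L$;
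\item[$(\mathbf C_2)$] $f_\theta'\ge1/L$ on $J$, the derivative being taken in $z$;
\item[$(\mathbf C_3)$] $\|f_\theta-f_{\theta'}\|_{C^1(J)}\le L|\theta-\theta'|$;
\item[$(\mathbf C_4)$] $g\le L$ and $\int_I(f_\theta-f_{\theta'})^2g\ge|\theta-\theta'|^2/L$.
\end{itemize}

Write $y=f_{\theta^0}(Z)$ for the individual hazard. The deconvolution estimator rests on the equation $y-f_\theta(Z)=0$, in which the rough function is applied to $Z$. We use the equation $Z-f_\theta^{-1}(y)=0$, in which it is applied to $y$. Under independent censoring the functions $e^{-ty}$, $t\le\tau$, can be averaged from the data. We therefore approximate $f_\theta^{-1}$ by a combination of them.

Set
\[
K=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor,\qquad K'=(\log n)^{1/(2\rho)},\qquad t_j=\frac{j\tau}K .
\]
Lemma \ref{inverse} provides constants $c_1,C_1$ and an approximate inverse
\[
Q_\theta(y)=\sum_{j=0}^Kq_{\theta,j}\,e^{-t_jy}.
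\]
Choose polynomials $p_1,\dots,p_{k_0}$ such that every $p$ with $\|p\|_{C^1(J)}\le L$ is within $c_1/(2C_1L^2)$ of one of them, uniformly on $J$. This is possible by compactness, and the choice does not depend on $n$. Let $\zeta$ be a $C^\infty$ function with $\ind_I\le\zeta\le\ind_{J_0}$. Put $w_k=\zeta p_k$ and $\bar w_k(z)=zw_k(z)$.

Let $Y_i(t)=\ind_{X_i\ge t}$ and $\bar Y=\sum_iY_i$. With $0/0=0$, define
\[
\widehat S(t)=\exp\Big\{-\sum_{i=1}^n\frac{D_i\ind_{X_i\le t}}{\bar Y(X_i)}\Big\},\qquad
\widehat\mu(w,t)=\widehat S(t)\,\frac{\sum_iY_i(t)\,\mathcal D_{K'}w(U_i)}{\bar Y(t)},
\]
and
\begin{equation}\label{psi}
\widehat\Psi_k(\theta)=\widehat\mu(\bar w_k,0)-\sum_{j=0}^Kq_{\theta,j}\,\widehat\mu(w_k,t_j).
\end{equation}
The estimator $\widehat\theta_2$ minimizes $\max_k|\widehat\Psi_k(\theta)|$ over a finite $n^{-1}$-net $\Theta_n\subset\Theta$.

\subsection{Asymptotic properties of $\widehat\theta_2$}

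\begin{theo}\label{th4}
Let $(\mathbf A_1)$ and $(\mathbf A_2)$ hold with $\rho>0$. Let $a>2$ and let $(\mathbf C_1)$--$(\mathbf C_4)$ hold. Then, in scheme {\rm(ind)} and for $n\ge n_0$,
\[
\E|\widehat\theta_2-\theta^0|^2\le C\Big(\frac{\log\log n}{\log n}\Big)^{2a-1},
\]
where $C$ and $n_0$ depend only on $a,L,\tau$ and $\fe$.
\end{theo}

\section{Examples}

\begin{exem}[\textbf{Laplace errors}]
Here $\rho=0$ and $\alpha=2$. For $r=0$, the parametric rate holds over $\mathcal F$ if and only if $a>5/2$. The minimax risk is of order $(\log n)/n$ for $a=5/2$, and of order $n^{-(2a-1)/4}$ for $a<5/2$.
\end{exem}

\begin{exem}[\textbf{Cauchy and Gaussian errors}]
Take $r=0$ and $a=5/2$. With Cauchy errors the minimax risk is of order $(\log n)^{-4}$ in both schemes. With Gaussian errors it is of order $(\log n)^{-2}$ in scheme (dep), and $(\log\log n/\log n)^4$ in scheme (ind). Under independent censoring, Gaussian errors thus cost only a power of $\log\log n$ more than Cauchy errors.
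\end{exem}

\begin{exem}[\textbf{Excess relative risk and Cox forms}]\label{ex3}
Let $r=0$, $a>2$, $f\in\mathcal F$, $g\in\mathcal G$ and $\beta,\gamma\in[1/2,2]$. The families
\[
1+\beta f,\qquad \gamma(1+\beta f),\qquad \gamma\exp(\beta f)
\]
satisfy $(\mathbf C_1)$--$(\mathbf C_4)$ with a larger constant $L$.

Indeed, take $\zeta_2\in C_c^\infty$ equal to $1$ on $J$ and supported where $W>0$. Since $a>1$, we have $\|w\tilde w\|_m\le C\|w\|_m\|\tilde w\|_m$. Hence $\zeta_2f=(\zeta_2/W)(Wf)$ and $\exp(\beta\zeta_2f)-1$ have bounded norms, which gives $(\mathbf C_1)$. Since $a>2$, Fourier inversion bounds $\|f\|_{C^1(J)}$, which gives $(\mathbf C_3)$. Condition $(\mathbf C_2)$ follows from \eqref{mono}. Finally, the density of $f(Z)$ given $Z\in I$ is at most $4L^2$, so its variance is bounded below. Thus $\int_I(x+yf)^2g\ge c(x^2+y^2)$ for all real $x,y$. This gives $(\mathbf C_4)$, after taking logarithms for the third family.
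\end{exem}

\section{Comment on the scope of the results}

Condition $(\mathbf C_2)$ cannot simply be removed from Theorem \ref{th4}. If we drop \eqref{mono} and the normalization $f(0)=0$, the proof in Section \ref{slow} applies with $\varphi\equiv1$ and $B=0$. Lemma \ref{hell} then gives $\He\le C\bar\omega(K-1)$ in scheme (ind), and the lower bound becomes $(\log n)^{-(2a-1)/\rho}$ for every $\rho>0$.

Our lower bounds concern the worst case. The least favourable functions $f$ are rough on whole intervals, so that no weight can avoid their singularities. A particular relative risk, such as one with a single kink, may allow faster rates. So may a smooth density $g$.

Three questions are not settled here. For $\rho>1$ in scheme (ind), we have no matching upper bound when $a\le2$ or $r>0$. We do not treat $r>1$. Finally, Theorem \ref{th4} requires the shape of the baseline to be known on some initial interval, however short, whereas [MT] allow a general parametric baseline.

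\section{Proofs}

\subsection{Proof of Proposition \ref{p1}}

Conditional independence gives $\E[D\mid Z]=(1+\beta f(Z))\,\E[X\mid Z]$. Put $B_0=\E[X(Wf)(Z)]$. Since $\E[X\mid Z]\ge\tau e^{-5\tau}/L$, we have $B_0\ge c$. For $\kappa_n\ge1$ we have $\Pi_{\kappa_n}W=W$. Hence \eqref{deconv} gives $\E\widehat A=\beta B_0$, and $\mathrm{Var}\,\widehat A\le C/n$. The densities of $Z$ and $U$ are at most $L$, so that
\[
|\E\widehat B-B_0|^2\le\tau^2L\,\|Wf-\Pi_{\kappa_n}(Wf)\|_2^2,\qquad
\mathrm{Var}\,\widehat B\le\frac{\tau^2L}n\|\mathcal D_{\kappa_n}(Wf)\|_2^2 .
\]
The definition of $\widehat\beta_1$ gives $B_0|\widehat\beta_1-\beta|\le2|\widehat A-\beta B_0|+4|\widehat B-B_0|$. Plancherel's formula and \eqref{class} conclude the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}

Put $s=a-1/2$, $\mu(w,t)=\E[w(Z)\exp\{-tf_{\theta^0}(Z)\}]$ and
\[
\Psi_k(\theta)=\E\big[w_k(Z)\{Z-Q_\theta(f_{\theta^0}(Z))\}\big]=\mu(\bar w_k,0)-\sum_jq_{\theta,j}\,\mu(w_k,t_j).
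\]

\textbf{Study of $\Psi_k$.} Let $\Gamma_\theta$ be as in Lemma \ref{inverse}. By $(\mathbf C_2)$ and a change of variable,
\[
\|(\Gamma_\theta-Q_\theta)\circ f_{\theta^0}\|^2_{\mathbb L_2(J_0)}\le L\,\|\Gamma_\theta-Q_\theta\|^2_{\mathbb L_2[0,L]}.
\]
That lemma and the bound $g\le L$ therefore give
\[
\Psi_k(\theta)=\int w_k\,(\Gamma_\theta\circ f_\theta-\Gamma_\theta\circ f_{\theta^0})\,g+O(K^{-s})
=\int w_k\,\varrho\,(f_\theta-f_{\theta^0})\,g+O(K^{-s}),
\]
where $\varrho(z)$ is a difference quotient of $\Gamma_\theta$, so that $c_1\le\varrho\le C_1$. For $\theta\ne\theta^0$, let $p=(f_\theta-f_{\theta^0})/|\theta-\theta^0|$. By $(\mathbf C_3)$, some $p_k$ is within $c_1/(2C_1L^2)$ of $p$ on $J$. For this $k$, $(\mathbf C_4)$ gives
\[
\int\zeta\varrho\,p_k\,p\,g\ \ge\ c_1\int_Ip^2g-C_1L\,\frac{c_1}{2C_1L^2}\ \ge\ \frac{c_1}{2L}.
\]
Consequently, for all $\theta\in\Theta$,
\begin{equation}\label{ident}
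c|\theta-\theta^0|-CK^{-s}\le\max_k|\Psi_k(\theta)|\le C|\theta-\theta^0|+CK^{-s}.
\end{equation}

\textbf{Study of the bias.} Let $w$ be one of the finitely many functions $w_k,\bar w_k$. It belongs to $C_c^\infty$, so $\|w-\Pi_{K'}w\|_\infty$ is smaller than any power of $1/K'$, hence than any power of $1/K$. Also $|Q_\theta|\le CK$ on $[0,L]$. Replacing $w_k$ and $\bar w_k$ by their images under $\Pi_{K'}$ therefore changes $\Psi_k(\theta)$ by $O(K^{-s})$, uniformly in $\theta$.

\textbf{Study of the variance.} Let $S(t)=\PP(T\ge t)$, and let $\lambda_T\le L$ be the marginal hazard of $T$. Put $\pi_0=\PP(X\ge\tau)\ge e^{-L\tau}/L$. For $t\le\tau$, the binomial variable $\bar Y(t)$ satisfies
\[
\PP(\bar Y(t)=0)\le(1-\pi_0)^n,\qquad \E\big[\ind_{\bar Y(t)>0}/\bar Y(t)\big]\le2/(n\pi_0).
\]
In scheme (ind), $-\log\widehat S$ is the Nelson--Aalen estimator under independent censoring. The process $-\log\widehat S(t)-\int_0^t\lambda_T\ind_{\bar Y>0}$ is then a centred martingale with variance $\E\int_0^t\lambda_T\ind_{\bar Y>0}/\bar Y$ (Andersen \textit{et al.}, 1993, Section IV.1). Hence $\E(\widehat S(t)-S(t))^2\le C/n$.

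Given $Y_1(t),\dots,Y_n(t)$ with $\bar Y(t)>0$, the ratio in $\widehat\mu(w,t)$ is an average of $\bar Y(t)$ independent variables bounded by $\|\mathcal D_{K'}w\|_\infty\le C\exp(C\sqrt{\log n})$. By \eqref{deconv}, and since $T^c$ is independent of $(Z,T)$, their mean is
\[
\E[\Pi_{K'}w(Z)\mid X\ge t]=\mu(\Pi_{K'}w,t)/S(t).
\]
It follows that, uniformly in $t\le\tau$,
\[
\E\,|\widehat\mu(w,t)-\mu(\Pi_{K'}w,t)|^2\le Cn^{-1}\exp(C\sqrt{\log n}).
\]

\textbf{Conclusion.} Let $\Delta_n=\max_k\max_{\theta\in\Theta_n}|\widehat\Psi_k(\theta)-\Psi_k(\theta)|$. Only $O(K)$ pairs $(w,t)$ occur in \eqref{psi}, and they do not depend on $\theta$. Moreover $(\sum_j|q_{\theta,j}|)^2\le(CK)^{2K}=n^{1/2+o(1)}$. Hence
\[
\E\Delta_n^2\le CK^{-2s}+n^{-1/2+o(1)}\le CK^{-2s}.
\]
Choose $\theta_n\in\Theta_n$ within $1/n$ of $\theta^0$. Then $\max_k|\Psi_k(\widehat\theta_2)|\le\max_k|\Psi_k(\theta_n)|+2\Delta_n$, and \eqref{ident} gives $|\widehat\theta_2-\theta^0|\le C(K^{-s}+n^{-1}+\Delta_n)$. \hfill$\Box$

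\subsection{Proof of Theorems \ref{th1} and \ref{th2}: upper bounds}

We apply Proposition \ref{p1}. If $\rho=r=0$, its first term is of order $\kappa_n^{1-2a}\asymp n^{-(2a-1)/(2\alpha)}$. Its second term is of order $1/n$, $(\log n)/n$ or $\kappa_n^{1-2a}$, according as $a$ is larger than, equal to or smaller than $\alpha+1/2$.

If $\rho>0$, the first term is $O(\kappa_n^{1-r}m(\kappa_n)^{-2})$. In all the cases considered, the logarithmic derivative of $(m\omega)^{-2}$ is positive and of order $u^{\rho-1}$ at infinity. The second term is therefore $O(\kappa_n^{1-\rho}m(\kappa_n)^{-2})$, which is no larger in order since $r\le\rho$.

This gives all the upper bounds except the one for $\rho>1$ in scheme (ind). That one follows from Theorem \ref{th4} and Example \ref{ex3}. \hfill$\Box$

\subsection{Proof of Theorems \ref{th1} and \ref{th2}: lower bounds}\label{slow}

\subsubsection{The perturbed relative risks}

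Call $\varphi\in\mathcal F$ \emph{admissible} if it is a finite linear combination of exponentials $e^{iuz}$, $u\in\R$, and if the inequalities \eqref{class}, and \eqref{mono} when it is imposed, are strict. For $L$ large, $\varphi(z)=\sin^2(z/2)$ is admissible. We fix an admissible $\varphi$, with frequencies in $[-B,B]$. In this subsection constants may depend on $\varphi$.

For a function $E$ of period $2\pi/\nu\le1$, write $E(z)=\sum_l\widehat E(l)e^{i\nu lz}$. For a real bounded function $\chi$ of that period, set
\[
[\chi]=\|\chi\|_\infty+\sup_l\ m(\nu l)\big(|\widehat\chi(l)|+|\widehat{\chi^2}(l)|\big).
\]

\begin{lem}\label{member}
If $[\chi]$ is smaller than a constant depending on $\varphi$, then $f=\varphi(1+\chi)$ belongs to $\mathcal F$, and the inequalities \eqref{class} and \eqref{mono} remain strict.
\end{lem}

\begin{proof}
Let $V$ be $W\varphi$ or $W\varphi^2$. Then $V^*$ is bounded with compact support, and $(VE)^*(u)=\sum_l\widehat E(l)V^*(u+\nu l)$. Since $\nu\ge2\pi$, the number of nonzero terms is bounded, and $m(u)\le Cm(\nu l)$ for each of them. As $f^2-\varphi^2=\varphi^2(2\chi+\chi^2)$, we get
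\[
\|f-\varphi\|_\infty+\|W(f-\varphi)\|_m+\|W(f^2-\varphi^2)\|_m\le C[\chi].
\]
If $a>2$, Fourier inversion also gives $\|f-\varphi\|_{C^1(J)}\le C[\chi]$. Finally $f(0)=0$, and $f\ge0$ as soon as $\|\chi\|_\infty\le1$.
\end{proof}

\subsubsection{Distance between two hypotheses}

Let $\bar g$ be the convolution of the Cauchy and Fej\'er densities. Then
\[
\bar g^*(u)=e^{-|u|}(1-|u|)_+,\qquad \frac c{1+z^2}\le\bar g(z)\le\frac C{1+z^2}.
\]
Fix $\ell\in(0,1/2]$ such that $\fe\ge c$ on an interval of length $\ell$.

We consider functions $\chi,h_0,h_1$ with a common period $2\pi/\nu\le1$, and numbers $\beta_0,\beta_1\in[1/2,3/2]$. We assume that $\|\chi\|_\infty\le1$, that $f=\varphi(1+\chi)\in\mathcal F$, and that
\begin{equation}\label{hcond}
\begin{gathered}
0\le h_i\le6,\qquad \widehat h_i(0)=1,\\
h_i\text{ has mean at least $1/4$ on every interval of length at least }\ell .
\end{gathered}
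\end{equation}
Put $g_i=\bar gh_i$. Since $\bar g^*(\nu l)=0$ for $l\ne0$, $g_i$ is a density, and $g_i\in\mathcal G$ for $L$ large. Hypothesis $i$ has parameters $(\beta_i,g_i)$ and the following censoring.
\begin{itemize}
\item In scheme (ind), $T^c=\tau$.
\item In scheme (dep), given $Z=z$, $T^c$ is the minimum of $\tau$ and an exponential variable with rate $4-\beta_if(z)\in[1,4]$. This is allowed when $L\ge e^{4\tau}$.
\end{itemize}
Let $p_i$ be the density of one observation under hypothesis $i$, and let $\He^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$. For real $t$ and integers $j\ge0$, define
\[
\bar\omega(t)=\sup_{|u|\ge t}(1+|u|)^{(\rho-1)_+}\omega(u),\qquad
E_j=(1+\chi)^j(\beta_1^jh_1-\beta_0^jh_0),
\]
\[
S_j^2=\sum_l|\widehat E_j(l)|^2\ \bar\omega(\nu|l|-jB-1)^2 .
\]

\begin{lem}\label{hell}
We have $\He\le\sum_{j\ge0}C^{j+1}S_j/j!$ in scheme {\rm(ind)}, and $\He\le C(S_0+S_1)$ in scheme {\rm(dep)}. The constant does not depend on $\nu,\chi,h_i,\beta_i$.
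\end{lem}

\begin{proof}
Dominate the law of $(X,D)$ by Lebesgue measure on $[0,\tau)\times\{0,1\}$ plus a unit mass at $(\tau,0)$. In scheme (ind), remove $[0,\tau)\times\{0\}$ from this measure. Given $Z=z$, the density $k(x,D;v)$ of $(X,D)$ depends only on $v=\beta_if(z)\in[0,3]$.

In scheme (ind), $k(x,D;v)=(1+v)^De^{-x(1+v)}$. In scheme (dep), $k$ equals $(1+v)e^{-5x}$ for a failure, $(4-v)e^{-5x}$ for a censoring before $\tau$, and $e^{-5\tau}$ at $(\tau,0)$. In both cases
\[
k\ge e^{-5\tau},\qquad k(x,D;v)=\sum_{j\ge0}k_j(x,D)v^j,\qquad |k_j|\le C^{j+1}/j!,
\]
and in scheme (dep) $k_j=0$ for $j\ge2$. Therefore
\[
p_1-p_0=\sum_jk_j\,(F_j\star\fe),\qquad F_j=\varphi^j\bar gE_j .
\]
By \eqref{hcond} and the choice of $\ell$, we have $p_0(x,D,u)\ge e^{-5\tau}g_0\star\fe(u)\ge c/(1+u^2)$. Using $\He^2\le\int(p_1-p_0)^2/p_0$, Minkowski's inequality and Plancherel's formula, we obtain
\[
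\He\le C\sum_j\|k_j\|_\infty\,\big\|(1+u^2)^{1/2}F_j\star\fe\big\|_2\le C\sum_j\|k_j\|_\infty\,\|F_j^*\fe^*\|_{H^1}.
\]
Now $F_j^*(u)=\sum_l\widehat E_j(l)G_j(u+\nu l)$ with $G_j=(\varphi^j\bar g)^*$. The function $G_j$ is supported in $[-jB-1,jB+1]$ and satisfies $\|G_j\|_{H^1}\le C2^j$. At most $C(1+j)$ of its translates overlap at any point. On the support of the $l$-th translate, $(\mathbf A_2)$ and $(\mathbf A_3)$ bound $|\fe^*|+|(\fe^*)'|$ by $C\bar\omega(\nu|l|-jB-1)$. Hence $\|F_j^*\fe^*\|_{H^1}\le C(1+j)^{1/2}2^jS_j$.
\end{proof}

Say that the hypotheses have \emph{gap} $K$ if $\widehat E_j(l)=0$ for all $j$ and all $l$ with $\nu|l|<K$. Since $|E_j|\le6\cdot3^j$, Parseval's formula then gives $S_j\le6\cdot3^j\,\bar\omega(K-jB-1)$. We choose $K_n\to\infty$ so that, for large $n$,
\begin{equation}\label{gap}
\text{gap }K_n\quad\Longrightarrow\quad\He\le\frac1{2\sqrt n}.
\end{equation}
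There are three cases.

\emph{Case $\rho\le1$.} The function $1/\omega$ is submultiplicative, so
\begin{equation}\label{moder}
\bar\omega(K-t)\le\omega(K)/\omega(t)\qquad(K,t\ge0).
\end{equation}
Since $\sum_jC^j/(j!\,\omega(jB+1))<\infty$, a gap $K$ gives $\He\le C\omega(K)$. Define $K_n$ by $C\omega(K_n)=1/(2\sqrt n)$. Then $K_n\asymp\kappa_n$. If $\rho>0$, we also have $K_n^\rho=\kappa_n^\rho+O(1)$, so that $m(K_n)\asymp m(\kappa_n)$ for $r\le\rho$.

\emph{Case $\rho>1$, scheme {\rm(dep)}.} A gap $K$ gives $\He\le C\bar\omega(K-B-1)$. As $\bar\omega(\kappa_n+1)=o(\omega(\kappa_n))$, we take $K_n=\kappa_n+B+2$. Again $K_n\asymp\kappa_n$ and $m(K_n)\asymp m(\kappa_n)$.

\emph{Case $\rho>1$, scheme {\rm(ind)}.} Split the series of Lemma \ref{hell} according to whether $jB+1\le K/2$. A gap $K$ gives $\He\le C\exp(-cK^\rho)+C\exp(-cK\log K)$. We take $K_n=C'\log n/\log\log n$ with $C'$ large.

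\subsubsection{Construction of the hypotheses}

Let $v_n$ be the rate of Theorem \ref{th1} or of part 1) of Theorem \ref{th2}. For part 2) of Theorem \ref{th2}, put $v_n=m(K_n)^{-2}$, which is at least $\exp\{-C(\log n/\log\log n)^r\}$.

\begin{prop}\label{two}
There are positive constants $c_\varphi,C_\varphi$ with the following property. For $0<b\le c_\varphi$ and $n\ge n(\varphi,b)$, there exist hypotheses as above with
\[
[\chi]\le C_\varphi b,\qquad(\beta_1-\beta_0)^2\ge c_\varphi b^2v_n,\qquad\He\le\frac1{2\sqrt n}.
\]
The function $\chi$ is $C^\infty$ if $a>1$ or $r>0$.
\end{prop}

This proposition implies the lower bounds. The total variation distance $\mathrm{TV}$ between the two laws of the sample is at most $\sqrt n\,\He\le1/2$, and the two-point inequality (Tsybakov, 2009, Chapter 2) gives
\begin{equation}\label{lecam}
\mathcal R_n^\bullet(f)\ge\tfrac18(\beta_1-\beta_0)^2(1-\mathrm{TV}).
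\end{equation}

We prove the proposition in four cases. In each of them, $f\in\mathcal F$ follows from Lemma \ref{member}. We use the Rudin--Shapiro polynomials (Rudin, 1959): for every power $N$ of $2$ there are polynomials $P_N,\tilde P_N$ of degree $N-1$, with coefficients $\pm1$, such that
\begin{equation}\label{rs}
|P_N|^2+|\tilde P_N|^2=2N\quad\text{on the unit circle.}
\end{equation}

\medskip
\textbf{Case 1: $r=0$, and either $\rho>0$ or $a<\alpha+1/2$.} Here $v_n\asymp K_n^{1-2a}$. We place $g_0$ and $g_1$ on two interlaced sets, in such a way that the hazard equals $1+\varphi(Z)$ almost surely under both hypotheses.

Take $\nu=2\pi$ and let $N$ be the smallest power of $2$ with $N\ge600K_n$. Let $(\sigma_k)_{k\in\mathbb Z}$ be the $N$-periodic extension of the coefficients of $P_N$. Let $\psi$ be supported in $[0,1]$, with $|\psi|\le1$, $\psi=1$ on $[1/8,3/8]$ and $\psi=-1$ on $[5/8,7/8]$. We take $\psi$ of class $C^\infty$ if $a>1$, and $\psi=\ind_{[0,1/2)}-\ind_{[1/2,1)}$ if $a\le1$. In both cases $|\psi^*(u)|\le C(1+|u|)^{-a}$. Set
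\[
\chi(z)=\lambda\sum_{k\in\mathbb Z}\sigma_k\,\psi(Nz-k),\qquad\lambda=bN^{1/2-a}.
\]
By \eqref{rs},
\[
|\widehat\chi(l)|\le\lambda\sqrt{2/N}\,|\psi^*(2\pi l/N)|\le\frac{C\lambda N^{a-1/2}}{m(2\pi l)}=\frac{Cb}{m(2\pi l)}.
\]
If $a\le1$, then $\chi^2$ is the constant $\lambda^2$. If $a>1$, then
\[
|\widehat{\chi^2}(l)|\le\lambda^2|(\psi^2)^*(2\pi l/N)|\le Cb^2N^{1-a}/m(2\pi l).
\]
Thus $[\chi]\le Cb$.

Each cell $[k/N,(k+1)/N)$ contains an interval of length $1/(4N)$ on which $\chi=\lambda$, and another on which $\chi=-\lambda$. These intervals form two $1$-periodic sets, $A_0$ and $A_1$ respectively. Let $h_i$ be the function given by Lemma \ref{quad} for $A_i$. It satisfies \eqref{hcond} when $N\ge4/\ell$. Put
\[
\beta_0=1/(1+\lambda),\qquad\beta_1=1/(1-\lambda).
\]
Then $\beta_i(1+\chi)=1$ wherever $h_i\ne0$, so that $E_j=h_1-h_0$ for every $j$. Its Fourier coefficients vanish for $|l|\le N/600$. The hypotheses therefore have gap $K_n$, and \eqref{gap} applies. Finally $(\beta_1-\beta_0)^2\ge4\lambda^2\ge cb^2K_n^{1-2a}$.

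\medskip
\textbf{Case 2: $r=\rho=0$ and $a=\alpha+1/2$.} Here $v_n=(\log n)/n$ and $a>1$. The logarithm is gained by spreading the perturbation over many scales.

Take $\nu=2\pi$. For a power $N$ of $8$, put
\[
\xi_N(z)=N^{-1/2}\,\mathrm{Re}\,\Phi_N(e^{2\pi iz}),\qquad\Phi_N(x)=x^{2N}P_N(x)+x^{4N}\tilde P_N(x).
\]
Then $|\xi_N|\le2$. The coefficients $\widehat\xi_N(l)$ have modulus at most $N^{-1/2}$ and vanish unless $2N\le|l|<5N$. By \eqref{rs}, with $x=e^{2\pi iz}$,
\[
\xi_N^2=\frac{|\Phi_N|^2+\mathrm{Re}\,\Phi_N^2}{2N}
=1+\frac{\mathrm{Re}\,\big(2x^{2N}\tilde P_N\overline{P_N}+\Phi_N^2\big)}{2N}.
\]
It follows that, for all powers $N,N'$ of $8$,
\begin{equation}\label{orth}
\xi_N\xi_{N'}-\ind_{N=N'}\quad\text{has no frequency }l\text{ with }|l|\le\max(N,N').
\end{equation}
For $N>N'$ this uses $2N-5N'>N$.

Let $\mathcal N$ be the set of powers of $8$ in $[n^{1/(4\alpha)},n^{1/(3\alpha)}]$. Its cardinality $M$ is of order $\log n$. For a constant $c_0\le1$ to be chosen, put
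\[
t=c_0b\sqrt{M/n},\qquad\chi=b\sum_{N\in\mathcal N}N^{-\alpha}\xi_N,\qquad h=-\frac t{bM}\sum_{N\in\mathcal N}N^\alpha\xi_N,
\]
and take $\beta_0=1$, $h_0=1$, $\beta_1=1+t$, $h_1=1+h$. Summing geometric series, we get $\|\chi\|_\infty\le Cbn^{-1/4}$ and $\|h\|_\infty\le Cn^{-1/6}$. Hence \eqref{hcond} holds for large $n$. Also $|\widehat\chi(l)|\le Cb(1+|l|)^{-a}$. Since $a>1$, such a bound is preserved by convolution, and so $[\chi]\le Cb$.

Write $\|E\|_-^2=\sum_l|\widehat E(l)|^2(1+|l|)^{-2\alpha}$. By \eqref{moder}, $S_j\le C(1+j)^\alpha\|E_j\|_-$. The $\xi_N$ have disjoint spectra and mean square $1$, so
\[
\|h\|_-^2\le\frac{t^2}{b^2M}=\frac{c_0^2}n .
\]
Next,
\[
\chi h+t=-\frac tM\sum_{N,N'\in\mathcal N}(N'/N)^\alpha\,(\xi_N\xi_{N'}-\ind_{N=N'}).
\]
By \eqref{orth}, each term of the double sum has norm $\|\cdot\|_-$ at most $4N^{-\alpha}\le4n^{-1/4}$. Therefore $\|\chi h+t\|_-\le4tMn^{-1/4}\le Cn^{-2/3}$. Finally,
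\begin{align*}
E_j&=(1+t)^j(1+\chi)^jh+\{(1+t)^j-1\}(1+\chi)^j\\
&=(1+t)^jh+j(\chi h+t)+R_j,
\end{align*}
where the binomial formula gives
\[
\|R_j\|_\infty\le C^j\big(\|\chi\|_\infty^2\|h\|_\infty+t\|\chi\|_\infty+t^2\big)\le C^{j+1}n^{-2/3}.
\]
Lemma \ref{hell} now yields $\He\le Cc_0n^{-1/2}+Cn^{-2/3}$. This is at most $1/(2\sqrt n)$ for $c_0$ small and $n$ large. Moreover $(\beta_1-\beta_0)^2=t^2\ge cb^2(\log n)/n$.

\medskip
\textbf{Case 3: $r=\rho=0$ and $a>\alpha+1/2$.} Take $\chi=0$, $h_0=h_1=1$, $\beta_0=1$ and $\beta_1=1+c_0/\sqrt n$. The functions $E_j$ are constants bounded by $C^jc_0/\sqrt n$. Lemma \ref{hell} gives the result for $c_0$ small.

\medskip
\textbf{Case 4: $r>0$.} Here $v_n\asymp m(K_n)^{-2}$. Take $\nu=K_n$ and
\[
\chi(z)=\lambda\cos(\nu z),\qquad\lambda=b/m(\nu),\qquad\beta_0=1-\lambda/4,\qquad\beta_1=1+\lambda/4 .
\]
Since $m(2\nu)\le m(\nu)^2$, we have $[\chi]\le Cb$. Put $y_i(z)=\beta_i(1+\chi(z))$. For $\lambda\le1$, the range of each $y_i$ contains $[1-\lambda/2,1+\lambda/2]$. Define
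\[
h_i(z)=\pi\beta_i\,|\sin(\nu z)|\ \ind_{|y_i(z)-1|\le\lambda/2}.
\]
The change of variable $y=y_i(z)$ on each half period gives, for all $j\ge0$,
\[
\frac\nu{2\pi}\int_0^{2\pi/\nu}y_i(z)^jh_i(z)\,dz=\frac1\lambda\int_{1-\lambda/2}^{1+\lambda/2}y^j\,dy .
\]
Taking $j=0$ shows that $h_i$ has mean $1$ over a period. As $h_i\le4$ and the period tends to zero, \eqref{hcond} holds for large $n$. The right-hand side does not depend on $i$, so $\widehat E_j(0)=0$ for all $j$. The hypotheses thus have gap $K_n$, and \eqref{gap} applies. Finally $(\beta_1-\beta_0)^2=b^2m(K_n)^{-2}/4$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

We use a gliding hump argument, based on two remarks. First, $\mathcal F$ is closed under uniform convergence, because $(Wf)^*$, $(Wf^2)^*$ and the difference quotients of $f$ then converge pointwise. Second, suppose that $f$ is changed by at most $x$ in uniform norm, while $\beta$, $g$ and the conditional law of $T^c$ are kept fixed. Then the law of one observation changes by at most $2\tau x$ in total variation, as is seen by coupling the two exponential failure times.

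Put $c_*=1/(32\tau)$, $n_0=1$ and $\varphi_1(z)=\sin^2(z/2)$. Suppose that $n_{k-1}$ and an admissible $\varphi_k$ have been chosen. By Lemma \ref{member}, we can choose $b_k\le c_{\varphi_k}$ so small that, whenever $[\chi]\le2C_{\varphi_k}b_k$, the function $\varphi_k(1+\chi)$ belongs to $\mathcal F$ with strict inequalities and
\[
\|\varphi_k\chi\|_\infty\le2^{-k}c_*/n_{k-1}.
\]
Choose $n_k>n_{k-1}$ so large that Proposition \ref{two} applies and $c_{\varphi_k}b_k^2\ge k\,e_{n_k}$. Let $\chi_k$ be the function it provides. Since $\chi_k$ is $C^\infty$, and is a trigonometric polynomial when $r>0$, some partial sum $\tilde\chi_k$ of its Fourier series satisfies
\[
[\tilde\chi_k]\le2C_{\varphi_k}b_k,\qquad\|\varphi_k(\tilde\chi_k-\chi_k)\|_\infty\le c_*/n_k .
\]
Then $\varphi_{k+1}=\varphi_k(1+\tilde\chi_k)$ is admissible.

The sequence $\varphi_k$ converges uniformly to some $f\in\mathcal F$, and $\|f-\varphi_k(1+\chi_k)\|_\infty\le2c_*/n_k$. Consider the two hypotheses of step $k$, with $f$ in place of $\varphi_k(1+\chi_k)$ in the failure hazard. For a sample of size $n_k$, their total variation distance is at most $1/2+8\tau c_*=3/4$. By \eqref{lecam},
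\[
\mathcal R_{n_k}^\bullet(f)\ge c_{\varphi_k}b_k^2\,v_{n_k}/32\ge k\,e_{n_k}v_{n_k}/32 .
\]
This holds for every $k$, which proves the theorem. \hfill$\Box$

\section{Appendix}

\begin{lem}\label{quad}
Let $N\ge600$ be an integer. Let $A$ be a $1$-periodic set which meets each cell $[k/N,(k+1)/N)$ in a set of measure $1/(4N)$. There exists a $1$-periodic function $h$ with $0\le h\le6\,\ind_A$, with mean at least $1/2$ on each cell, and such that $\widehat h(l)=\ind_{l=0}$ for $|l|\le N/600$.
\end{lem}

\begin{proof}
Let $M=\lfloor N/600\rfloor$ and let $V$ be the de la Vall\'ee Poussin kernel on $\R/\mathbb Z$. It is a real trigonometric polynomial of degree at most $2M$, with $\widehat V(l)=1$ for $|l|\le M$ and $\|V\|_1\le3$. Bernstein's inequality gives $\|V'\|_1\le12\pi M$.

For a bounded periodic function $v$, let $\mathcal Pv$ be equal, on each cell, to $4\,\ind_A$ times the mean of $v$ on that cell. The function $\mathcal Pv-v$ has mean zero on each cell and is bounded by $5\|v\|_\infty$. It therefore has a periodic primitive bounded by $5\|v\|_\infty/N$. Integrating by parts, we see that the operator $\mathcal Tv=V\star(\mathcal Pv-v)$ has norm at most $60\pi M/N<1/3$ on $\mathbb L_\infty(\R/\mathbb Z)$.

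Hence the equation $v+\mathcal Tv=1$ has a real solution with $\|v-1\|_\infty\le1/2$. Put $h=\mathcal Pv$. The bounds on $h$ and on its means are immediate. For $|l|\le M$, the equation gives $\widehat v(l)+\{\widehat h(l)-\widehat v(l)\}=\ind_{l=0}$.
\end{proof}

The next lemma uses two classical inequalities. The first is the Gagliardo--Nirenberg--Moser inequality on $\R$ (Taylor, 2011, Chapter 13, Section 3): if $l_1+\dots+l_q=l$, then
\begin{equation}\label{moser}
\|G^{(l_1)}\cdots G^{(l_q)}\|_2\le C\,\|G\|_\infty^{q-1}\|G\|_{H^l}.
\end{equation}
The second is Jackson's inequality in $\mathbb L_2$ (Canuto and Quarteroni, 1982): if $F\in H^k$ on a bounded interval, there is a polynomial $P$ of degree at most $K$ with
\begin{equation}\label{jackson}
\|F-P\|_2\le CK^{-k}\|F\|_{H^k}.
\end{equation}
Here $C$ depends only on $k$ and on upper and lower bounds for the length of the interval.

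\begin{lem}\label{inverse}
Let $a>2$ and $s=a-1/2$, and let $f_\theta$ satisfy $(\mathbf C_1)$ and $(\mathbf C_2)$. For every integer $K\ge K_0$ there exist a function $\Gamma_\theta:\R\to\R$ with $c_1\le\Gamma_\theta'\le C_1$, and a sum $Q_\theta(y)=\sum_{j=0}^Kq_{\theta,j}e^{-j\tau y/K}$, such that
\[
\|\Gamma_\theta\circ f_\theta-\mathrm{id}\|_{\mathbb L_2(J_0)}+\|\Gamma_\theta-Q_\theta\|_{\mathbb L_2[0,L]}\le CK^{-s},
\]
\[
\sup_{[0,L]}|Q_\theta|\le CK,\qquad\sum_j|q_{\theta,j}|\le(CK)^K .
\]
The positive constants $K_0,c_1,C_1,C$ depend only on $a,L,\tau$.
\end{lem}

\begin{proof}
\emph{Smoothing and inversion.} Let $\zeta_1$ be a $C^\infty$ function with $\ind_{J_0}\le\zeta_1\le\ind_J$, and put $G=\zeta_1(f_\theta'-1)$. By $(\mathbf C_1)$, $|G^*(u)|\le C(1+|u|)^{1-a}$. Let $F_0$ be the primitive of $1+G$ that equals $f_\theta$ on $J_0$. By $(\mathbf C_2)$, $1/L\le F_0'\le C$ on $\R$.

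Define $R$ by $R^*(u)=G^*(u)\ind_{|u|>K}/(-iu)$, so that $R'=G-\Pi_KG$. Then
\[
\|R\|_2\le CK^{-s},\qquad\|R\|_\infty+\|R'\|_\infty\le CK^{2-a}.
\]
The function $F=F_0-R$ is smooth, and $F'=1+\Pi_KG$ lies in $[1/(2L),C]$ for $K\ge K_0$. Let $\Gamma_\theta=F^{-1}$. Its derivative is bounded above and below. It is bounded on $[0,L]$, because $F(3/2)$ is bounded. On $J_0$ we have
\[
|\Gamma_\theta(f_\theta(z))-z|=|\Gamma_\theta(F(z)+R(z))-\Gamma_\theta(F(z))|\le C_1|R(z)|,
\]
which gives the bound on $\Gamma_\theta\circ f_\theta-\mathrm{id}$.

\emph{Derivatives of the inverse.} Fix an integer $k>s$. Then $\|\Pi_KG\|_{H^{k-1}}\le CK^{k-s}$. For $2\le l\le k$, the function $\Gamma_\theta^{(l)}\circ F$ is a linear combination of terms, each of which is a negative power of $F'$ times a product of derivatives of $\Pi_KG$ of total order $l-1$. Since $\Pi_KG$ is bounded, \eqref{moser} gives $\|\Gamma_\theta\|_{H^k[0,L]}\le CK^{k-s}$.

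\emph{Approximation.} The map $\phi_K(y)=(K/\tau)(1-e^{-\tau y/K})$ sends $[0,L]$ onto an interval whose length is between $Le^{-\tau L}$ and $L$. The derivatives of $\phi_K$ and of its inverse, up to order $k$, are bounded uniformly in $K$. Apply \eqref{jackson} to $\Gamma_\theta\circ\phi_K^{-1}$, call $P$ the resulting polynomial, and set $Q_\theta=P\circ\phi_K$. Then $Q_\theta$ has the required form and $\|\Gamma_\theta-Q_\theta\|_{\mathbb L_2[0,L]}\le CK^{-s}$. In particular $\|P\|_2\le C$. Expanding $P$ in Legendre polynomials gives $\|P\|_\infty\le CK\|P\|_2\le CK$.

\emph{Size of the coefficients.} The polynomial $\sum_jq_{\theta,j}x^j$ is bounded by $CK$ on $[e^{-\tau L/K},1]$, an interval of length $\ell_K\ge c/K$. Its coefficients in the Chebyshev basis of this interval are thus at most $2CK$ in modulus. The absolute values of the coefficients of the $j$-th Chebyshev polynomial on $[-1,1]$ sum to at most $3^j$. After the affine change of variable they sum to at most $(12/\ell_K)^j$. Hence
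\[
\sum_j|q_{\theta,j}|\le2CK(K+1)(12K/c)^K\le(C'K)^K.\qedhere
\]
\end{proof}

\end{document}
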